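# Arrive and Stay: One Ruin Bound for Overpricing by Adaptive Market Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Foscari, Guidotti, Cesa-Bianchi, Chavdarova and Ferrara showed that a market maker and a market taker whose learning rule makes expected progress reach the overpricing region in finite time, and then stay there over a given horizon with high probability. We give a short, self-contained proof of this theorem. Arriving late and leaving early are both instances of one ruin event, whose probability we bound by a single induction on the number of remaining steps. The proof needs no stopped process, no optional stopping and no external concentration inequality. It also lowers a constant in the entry time from 8 to 2 and bounds the total time spent outside the region. We deduce the accompanying results on projected stochastic gradient ascent and farsighted agents in a few lines each.

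## 1 Introduction

A distorted price does more harm the longer it lasts. For example, builders will ignore house prices that are too high for a week, but they will build too much if the error lasts a decade. When prices are set by learning algorithms, two questions therefore arise: how soon do the algorithms learn to push prices up, and how long do they keep doing so?

Foscari et al. (2025) answer both questions for a repeated game between a maker and a taker. Their main result, Theorem 3.3, gives a tail bound for the time at which learning reaches the overpricing region, and a second bound for the probability of leaving it afterwards. This paper derives the two bounds from one elementary computation.

**Contributions.**

- We prove the theorem in full, with a better constant in the entry time and without its additional stability hypothesis, which is redundant (Section 3). The complete proof is in Appendices B.2 and B.3.
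- We show that the same argument bounds the total time spent outside the region and covers projected stochastic gradient ascent (Section 3.3).
- We give short proofs of the two results that supply the economic meaning of the theorem: the criterion for persistent overpricing (Section 2) and the formula for the farsighted objective (Section 4). The proof of the main theorem uses neither.

**Technical challenges.** The learner is guaranteed positive drift only while it is below a buffer level. The usual response is to stop the process at that level and, for the second question, to restart it and stop it again when it exits. We let the process run instead. We give the learner a budget and charge the guaranteed drift against it at every step spent below the buffer. A learner that arrives late has exhausted its budget, and a learner that leaves has exhausted its buffer. One ruin bound covers both.

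**Related work.** The entry bound belongs to drift analysis (Hajek, 1982; Kötzing, 2016; Lehre and Witt, 2018). Our ruin bound is a form of the maximal Hoeffding–Azuma inequality (Hoeffding, 1963; Azuma, 1967), and we prove it by the induction traditionally used for Lundberg's inequality in insurance mathematics (see Dickson, 2005). Neither the inequality nor the induction is new. Our contribution is the reduction that makes this induction sufficient for the whole theorem. Appendix A compares the available proofs.

## 2 Model

We recall the model of Foscari et al. (2025). On round $t\ge1$, the maker $\mathbb M$ posts illiquidity parameters $\alpha_t\ge0$ and $\beta_t\le0$. The taker $\mathbb T$ then buys a signed quantity $Q_t$ from the maker at unit price $P_t+\delta_t$. The impact $\delta_t$ equals $\alpha_t\sqrt{Q_t}$ if $Q_t\ge0$ and $\beta_t\sqrt{-Q_t}$ otherwise. Starting from $P_1>0$, the price follows
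$$P_{t+1}=(P_t+\delta_t)\,\varepsilon_{t+1},$$
where the shocks $\varepsilon_t>0$ are i.i.d. with mean one and finite variance.

Player $p$ holds cash $C^p_t$ and inventory $I^p_t$, and has wealth $W^p_t=C^p_t+P_tI^p_t$. Trading conserves the total cash $C$ and the total inventory $I$.

### 2.1 Strategy profiles

Fix $\varphi\in[0,1]$ and thresholds $c,i\ge0$. Define the trading capacities
$$A_t=\min\Big\{I^{\mathbb M}_t-i,\ \frac{C^{\mathbb T}_t-c}{P_t}\Big\},\qquad B_t=\min\Big\{\frac{C^{\mathbb M}_t-c}{P_t},\ I^{\mathbb T}_t-i\Big\}.$$

**Definition 1 (Feasible profile).** Under a stationary profile $\pi=(v_\alpha,k_\alpha,v_\beta,k_\beta)\ge0$, the maker posts $\alpha_t=v_\alpha P_t/\sqrt{A_t}$ and $\beta_t=-v_\beta P_t/\sqrt{B_t}$. Independently on each round, the taker picks $Q_t=k_\alpha^2A_t$ with probability $\varphi$ and $Q_t=-k_\beta^2B_t$ otherwise. The profile is *feasible* if, almost surely, $P_t>0$, $C^p_t>c$ and $I^p_t>i$ for all $t$ and both players.

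Write $x=v_\alpha k_\alpha$ and $y=v_\beta k_\beta$. The relative impact $\delta_t/P_t$ equals $x$ on a buy and $-y$ on a sell, so feasibility forces $y<1$ when $\varphi<1$. The *overpricing strength* of $\pi$ is
$$\mu^\pi=\varphi\log(1+x)+(1-\varphi)\log(1-y),$$
where a term of weight zero is omitted.

### 2.2 Overpricing profiles

The fundamental price is $F_t=P_1\varepsilon_2\cdots\varepsilon_t$, and the mispricing is $M_t=\log(P_t/F_t)$. A profile generates *persistent overpricing* if $M_t\to+\infty$ almost surely, and *persistent underpricing* if $M_t\to-\infty$ almost surely.

**Proposition 2.1** (Foscari et al., 2025, Theorem 2.5). *A feasible stationary profile generates persistent overpricing when $\mu^\pi>0$, persistent underpricing when $\mu^\pi<0$, and neither when $\mu^\pi=0$.*

## 3 Learning dynamics

### 3.1 Learnability of strategy profiles

**Algorithm 1 (Randomized block-coordinate scheme).** Fix $\varphi\in(0,1)$ and a feasible profile $\pi^0$. To obtain $\pi^{t+1}$ from $\pi^t$, choose the block $(v_\alpha,k_\alpha)$ with probability $\varphi$ and the block $(v_\beta,k_\beta)$ otherwise. Update the chosen block by any rule, possibly random, that preserves feasibility almost surely.

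Let $\mathcal F_t$ be the history up to step $t$. For a target strength $\gamma>0$, define the *margin* $q_t=\mu^{\pi^t}-\gamma$ and its increment $\Delta_{t+1}=q_{t+1}-q_t$. The overpricing region for this target is $\{q\ge0\}$.

**Definition 2 (Progress).** Let $b\ge0$, $\nu>0$ and $0\le\sigma<\infty$. The scheme is *$(\nu,\sigma)$-progressive up to buffer $b$* if, for all $t\ge0$ and $\lambda\in\mathbb R$,
$$\mathbb E[\Delta_{t+1}\mid\mathcal F_t]\ge\nu\mathbf 1\{q_t<b\},\qquad \mathbb E\big[e^{\lambda(\Delta_{t+1}-\mathbb E[\Delta_{t+1}\mid\mathcal F_t])}\mid\mathcal F_t\big]\le e^{\lambda^2\sigma^2/2}.$$

For $a>0$ and $n\ge1$, write
$$\Phi(a,n)=\exp\Big(-\frac{a^2}{2\sigma^2n}\Big),$$
with $\Phi(a,n)=0$ when $\sigma=0$.

**Theorem 3.1 (Finite-time entry and persistence).** *Suppose Algorithm 1 is $(\nu,\sigma)$-progressive up to buffer $b$. Let $\tau=\inf\{t\ge0:q_t\ge b\}$ and $G=(b-q_0)_+$.*

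1. *For every integer $T\ge1$ with $\nu T>G$,*
$$\mathbb P(\tau>T)\le\Phi(\nu T-G,\,T).$$
*Hence $\tau<\infty$ almost surely.*

2. *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\tau\le\Big\lceil\frac{2G}{\nu}+\frac{2\sigma^2}{\nu^2}\log\frac1\delta\Big\rceil .$$

3. *If $b>0$, then for every integer $H\ge1$,*
$$\mathbb P\Big(\min_{0\le h\le H}q_{\tau+h}\ge0\ \Big|\ \mathcal F_\tau\Big)\ge1-\Phi(b,H).$$

*When $b=0$, $\tau$ is the first time at which the strength is at least $\gamma$, and $G=(\gamma-\mu^{\pi^0})_+$.*

This contains Theorem 3.3 of Foscari et al. (2025). Their version of part 2 has $8\sigma^2$ in place of $2\sigma^2$. Their version of part 3 also assumes nonnegative drift on $\{q_t\ge0\}$, which Definition 2 already implies.

### 3.2 Ruin bound

The proof rests on the following estimate.

**Lemma 3.2 (Ruin bound).** *Let $(X_t)_{t\ge0}$ be a real adapted process such that*
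$$\mathbb E\big[e^{-\lambda(X_{t+1}-X_t)}\mid\mathcal F_t\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }t\ge0,\ \lambda>0. \tag{1}$$
*Then, for all $t\ge0$, $n\ge1$ and $a>0$,*
$$\mathbb P\Big(\min_{t\le u\le t+n}X_u<0\ \Big|\ \mathcal F_t\Big)\le\Phi(a,n)\qquad\text{on }\{X_t\ge a\}.$$

Let $N_t=\#\{0\le u<t:q_u<b\}$ count the steps spent below the buffer. Entry is the lemma applied to $q_t-b+\nu(T-N_t)$, and persistence is the lemma applied to $q_t$.

### 3.3 Consequences

Since the process is never stopped, the argument controls all visits below the buffer, including those after $\tau$.

**Corollary 3.3 (Time below the buffer).** *In the setting of Theorem 3.1, for all integers $T,k\ge1$ with $\nu k>G$,*
$$\mathbb P(N_{T+1}>k)\le\Phi(\nu k-G,\,T).$$

The case $k=T$ is part 1 of the theorem. For $\sigma>0$, another choice of $k$ shows that, with probability at least $1-\delta$, at most
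$$\Big\lceil\frac{G+\sigma\sqrt{2T\log(1/\delta)}}{\nu}\Big\rceil$$
of the profiles $\pi^0,\dots,\pi^T$ lie outside the overpricing region.

Next, consider projected stochastic gradient ascent (PSGA). This instance of Algorithm 1 takes a noisy gradient step on $v_\alpha k_\alpha-v_\beta k_\beta$ in the chosen block, and then projects the taker's coordinate to keep it feasible. Foscari et al. (2025) measure its progress by the slack
$$s_t=1+x_t-e^{\gamma/\varphi}(1-y_t)^{-(1-\varphi)/\varphi},$$
where $x_t$ and $y_t$ are the products $x$ and $y$ for the profile $\pi^t$. Let $\bar s_{t+1}$ be the slack obtained from $\pi^t$ with the same block and no gradient noise. We make the same progress assumption as they do.

**Corollary 3.4 (PSGA).** *Suppose there are constants $m>\rho\ge0$ such that, for all $t$,*
$$\mathbb E[\bar s_{t+1}-s_t\mid\mathcal F_t]\ge m\mathbf 1\{s_t<b\},\qquad \mathbb E[s_{t+1}-\bar s_{t+1}\mid\mathcal F_t]\ge-\rho\mathbf 1\{s_t<b\},$$
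*and that the centered increments of $(s_t)$ are conditionally $\sigma$-sub-Gaussian. Then the three parts of Theorem 3.1 hold with $s_t$ in place of $q_t$ and $\nu=m-\rho$. In particular, PSGA reaches strength $\gamma$ in finite time almost surely.*

## 4 Farsighted objectives

A farsighted player $p$ evaluates a stationary profile by
$$J^p_\pi=\lim_{T\to\infty}\frac1T\,\mathbb E\big[\log W^p_T-\log W^p_1\big].$$
In this section we assume $c,i>0$ and $\mathbb E|\log\varepsilon_t|<\infty$, and we set $\mu^\varepsilon=\mathbb E\log\varepsilon_t$. Foscari et al. (2025, Lemma 4.1 and Theorem 4.2) prove the next result under the stronger assumption that $\mathbb E[\varepsilon_t^d+\varepsilon_t^{-d}]<\infty$ for some $d>0$.

Fix $V_\alpha,V_\beta>0$. Let $\mu^\star$ be the supremum of $\mu^\pi$ over feasible profiles with $v_\alpha\le V_\alpha$ and $v_\beta\le V_\beta$, and let $J^\star=\max\{\mu^\star+\mu^\varepsilon,0\}$.

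**Proposition 4.1.** *Every feasible stationary profile satisfies $J^p_\pi=\max\{\mu^\pi+\mu^\varepsilon,0\}$ for both players. Moreover, if $0<\eta<\mu^\star$ and Algorithm 1 is progressive for the target $\gamma=\mu^\star-\eta$, then it almost surely reaches, in finite time, a profile with $J^p_\pi\ge J^\star-\eta$ for both players.*

## 5 Conclusion

Once expected progress is assumed, reaching the overpricing region and staying in it are the same ruin problem with different initial capital. The market enters the argument only through Definition 2. The main open task is therefore to derive this condition from the step sizes and noise law of a given learning rule, which Corollary 3.4, like the original result, does not do.

## A Related Work Discussion

The closest work is the original proof of Foscari et al. (2025). For entry, it stops the increments at $\tau$, centers them, and cites a concentration inequality for martingale differences. For persistence, it introduces an exit time and cites a maximal inequality. It then repeats the entry argument for PSGA. Our proof uses no stopped or centered sums and no exit time, and it proves the one inequality that it needs.

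A first strand of general tools is drift analysis. Hajek (1982) bounds hitting times and occupation times through exponential moments, and Corollary 3.3 is a result of this type. Kötzing (2016) subtracts the guaranteed drift and applies Azuma-type bounds. Our budget process uses the same device, charged only below the buffer. Lehre and Witt (2018, Theorem 2) give a short forward recursion for a stopped process, which is the method needed for entry. Their bound on early hitting is a separate statement and carries a sum over the horizon unless the target is absorbing. Obtaining part 3 by this route thus takes a second stopping construction.

A second strand derives maximal inequalities from nonnegative supermartingales (Ville, 1939; Howard et al., 2020). This gives the shortest other complete route that we know. One builds an exponential supermartingale, proves Ville's inequality by stopping it at its first crossing, and applies the result at time $0$ and again after $\tau$. The induction below does this work with the tower property alone, and its conclusion is already conditional on an arbitrary starting time.

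A third strand is ruin and gambling theory. Conditioning on the first step and inducting on the horizon is the textbook proof of Lundberg's inequality (Dickson, 2005). The principle behind it, bounding a probability by a function that dominates the payoff and does not grow in expectation, is central in Dubins and Savage (1965).

## B Technical appendix

Relations between random variables hold almost surely.

### B.1 Proof of Proposition 2.1

The shocks cancel in $P_t/F_t$, so $M_{t+1}-M_t=\log(1+\delta_t/P_t)$. These increments are i.i.d. and bounded, with mean $\mu^\pi$. The strong law of large numbers gives $M_t/t\to\mu^\pi$, which settles the case $\mu^\pi\ne0$.

If $\mu^\pi=0$, then either $M_t=0$ for all $t$, or the central limit theorem gives $\mathbb P(M_t>0)\to1/2$. Almost sure divergence to $+\infty$ or $-\infty$ would force this limit to be $1$ or $0$. ∎

### B.2 Proof of Lemma 3.2

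Let $R_{t,n}=\{\min_{t\le u\le t+n}X_u<0\}$ and fix $\lambda>0$. We show by induction on $n\ge0$ that
$$\mathbb P(R_{t,n}\mid\mathcal F_t)\le e^{-\lambda X_t+n\lambda^2\sigma^2/2}\qquad\text{for all }t\ge0. \tag{2}$$

On $\{X_t<0\}$ the right side exceeds one, so it suffices to work on $\{X_t\ge0\}\in\mathcal F_t$. There $R_{t,0}$ does not occur, which gives the base case. Also, $R_{t,n+1}$ occurs there exactly when $R_{t+1,n}$ does. By the tower property, the induction hypothesis and (1),
$$\mathbb P(R_{t,n+1}\mid\mathcal F_t)\le\mathbb E\big[e^{-\lambda X_{t+1}+n\lambda^2\sigma^2/2}\mid\mathcal F_t\big]\le e^{-\lambda X_t+(n+1)\lambda^2\sigma^2/2}.$$
This proves (2). On $\{X_t\ge a\}$, take $\lambda=a/(\sigma^2n)$ if $\sigma>0$, and let $\lambda\to\infty$ through the integers if $\sigma=0$. ∎

### B.3 Proof of Theorem 3.1

Multiplying the second inequality of Definition 2, taken at $-\lambda$, by $e^{-\lambda\mathbb E[\Delta_{t+1}\mid\mathcal F_t]}$ and using the first gives
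$$\mathbb E\big[e^{-\lambda\Delta_{t+1}}\mid\mathcal F_t\big]\le e^{-\lambda\nu\mathbf 1\{q_t<b\}+\lambda^2\sigma^2/2}\qquad(\lambda>0).$$
Hence (1) holds for $(q_t)$. It also holds for
$$X_t=q_t-b+\nu(T-N_t),$$
whose increments are $\Delta_{t+1}-\nu\mathbf 1\{q_t<b\}$.

*Part 1.* We have $X_0\ge\nu T-G>0$. If $\tau>T$, then $N_T=T$ and $X_T=q_T-b<0$. Lemma 3.2 at time $0$ therefore gives $\mathbb P(\tau>T)\le\Phi(\nu T-G,T)$. This bound tends to zero as $T\to\infty$, so $\tau<\infty$.

*Part 2.* If $G=0$, then $\tau=0$. Otherwise, let $T$ be the stated ceiling. Then $\nu T\ge2G>G$ and
$$(\nu T-G)^2\ge\nu T(\nu T-2G)\ge2\sigma^2T\log(1/\delta),$$
so part 1 gives $\mathbb P(\tau>T)\le\delta$.

*Part 3.* On $\{\tau=t\}$ we have $q_t\ge b$, so Lemma 3.2 applied to $(q_t)$ gives
$$\mathbb P\Big(\min_{0\le h\le H}q_{t+h}<0\ \Big|\ \mathcal F_t\Big)\le\Phi(b,H).$$
For $A\in\mathcal F_\tau$, integrate over $A\cap\{\tau=t\}\in\mathcal F_t$ and sum over $t$. This yields $\mathbb P\big(A\cap\{\min_{0\le h\le H}q_{\tau+h}<0\}\big)\le\Phi(b,H)\,\mathbb P(A)$, as required.

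The statement for $b=0$ follows from the definitions of $q_t$, $\tau$ and $G$. ∎

**Remark B.1.** One could weaken Definition 2 by imposing no drift condition on $\{q_t\ge b\}$. Parts 1 and 2 then have the same proof with
$$X_t=q_0-b+\nu T+\sum_{u<t}(\Delta_{u+1}-\nu)\mathbf 1\{q_u<b\}.$$
Adding the stability hypothesis of Foscari et al. (2025), nonnegative drift on $\{q_t\ge0\}$, restores Definition 2 and hence part 3.

### B.4 Proof of Corollaries 3.3 and 3.4

For Corollary 3.3, take $X_t=q_t-b+\nu(k-N_t)$. This process satisfies (1) and has $X_0\ge\nu k-G$. If $N_{T+1}>k$, the $(k+1)$-th time $u$ with $q_u<b$ satisfies $u\le T$ and $N_u=k$, so $X_u<0$. Lemma 3.2 gives the bound.

For Corollary 3.4, adding the two drift assumptions shows that $(s_t)$ satisfies the inequalities of Definition 2 with $\nu=m-\rho$. Appendix B.3 uses no other property of the process. Finally, exponentiating $\varphi\log(1+x_t)\ge\gamma-(1-\varphi)\log(1-y_t)$ shows that $\mu^{\pi^t}\ge\gamma$ if and only if $s_t\ge0$. ∎

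### B.5 Proof of Proposition 4.1

Feasibility gives $c<C^p_T\le C$ and $i<I^p_T\le I$, so
$$\min\{c,i\}\max\{1,P_T\}\le W^p_T\le(C+I)\max\{1,P_T\}.$$
Thus $\log W^p_T-(\log P_T)_+$ is bounded by a constant in absolute value. Moreover,
$$\log P_T=\log P_1+\sum_{t=1}^{T-1}\log\Big(1+\frac{\delta_t}{P_t}\Big)+\sum_{t=2}^{T}\log\varepsilon_t ,$$
and each sum has i.i.d. integrable terms. By the law of large numbers in $L^1$, $T^{-1}\log P_T\to\mu^\pi+\mu^\varepsilon$ in $L^1$. Since $z\mapsto z_+$ is 1-Lipschitz, $J^p_\pi=(\mu^\pi+\mu^\varepsilon)_+$.

For the second claim, Theorem 3.1 gives $\tau<\infty$ and $\mu^{\pi^\tau}\ge\mu^\star-\eta$. Hence $J^p_{\pi^\tau}\ge(\mu^\star+\mu^\varepsilon-\eta)_+\ge J^\star-\eta$. ∎
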